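# Expert advice with noisy low rank loss without storing the kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the expert advice problem with noisy low rank loss, the losses of $N$ experts in round $t$ form the vector $Uv_t+\epsilon_t$, where the $N\times d$ kernel $U$ is fixed in advance and hidden. The known algorithms for this problem store at least $N$ numbers. Algorithms with only $S$ bits of memory exist for unstructured losses, but their regret over $T$ rounds is about $\sqrt{NT/S}$.

We show that low rank can be exploited without storing the kernel. Given $d$, $T$, a noise bound $\epsilon$, and a budget $d^4\,\mathrm{polylog}(NT)\le S\le N$, our polynomial-time algorithm reads each loss once, keeps $S$ bits, and with high probability has regret
$$\widetilde O\big(\sqrt{dT}+d^3N/S+\sqrt d\,\epsilon T\big).$$
The seeds $v_t$ may be chosen adaptively. The noise is either fixed in advance with $\|\epsilon_t\|_2\le\epsilon$, or adaptive with $\|\epsilon_t\|_1\le\epsilon$. For $2\le d\le N/S\le T$ and at least logarithmic $S$, we prove a lower bound of $\Omega(\sqrt{dT}+N/S)$ without noise. Where both results apply, the noiseless bound is therefore optimal up to logarithmic factors if the horizon is long or the rank is polylogarithmic.

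**Keywords:** Online expert advice, Low rank loss, Memory, Streaming, Ellipsoid method

## 1. Introduction

In the expert advice problem with low rank loss (Hazan et al., 2016), the environment fixes an $N\times d$ matrix $U$, called the kernel. In round $t$ the algorithm announces a distribution $w_t$ over $N$ experts, and the environment answers with a seed $v_t\in\mathbb R^d$. In the noisy version (Barman et al., 2018; Liu et al., 2021), the algorithm observes $\tilde l_t=Uv_t+\epsilon_t$ and pays $w_t\cdot\tilde l_t$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T w_t\cdot\tilde l_t-\min_{i\in[N]}\sum_{t=1}^T\tilde l_t(i).$$
The model describes a very large collection of experts, such as the items of a recommendation system, whose losses depend on a few factors.

For an unknown kernel and no noise, Hazan et al. (2016) obtained regret $O(d\sqrt T)$, and Koren and Livni (2017) obtained $O(\sqrt{dT\ln T})$. Barman et al. (2018) treated noise when the kernel is known. Liu et al. (2021) treated noise with an unknown kernel by assembling a pseudo kernel from selected loss vectors. All these algorithms store vectors and matrices of dimension $N$. With that much memory, Hedge already has regret $O(\sqrt{T\ln N})$ (Freund and Schapire, 1997), so low rank can save at most a factor $\sqrt{\ln N}$.

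Much more is at stake when the experts are too numerous to store. With $S$ bits of memory and unstructured losses fixed in advance, the optimal regret is $\widetilde\Theta(\sqrt{NT/S})$ for $T\ge N/S$. The lower bound is due to Srinivas et al. (2022), and the upper bound to Peng and Rubinstein (2023), following Peng and Zhang (2023). Against an adaptive environment, roughly $\sqrt N$ bits are needed even for regret $o(T)$ (Peng and Rubinstein, 2023). Braverman et al. (2026) study a sliding window version, also for unstructured losses.

In this paper we ask whether low rank helps an algorithm that cannot store the kernel, or even one loss vector. We prove that it does: the factor $\sqrt{N/S}$ is replaced by $\sqrt d$, and the remaining cost of small memory is additive. In particular, if $\epsilon\le T^{-1/2}$, then $\widetilde O(d^4)$ bits give regret $\widetilde O(\sqrt{dT}+N)$, even against adaptive seeds.

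We also prove that the term $\sqrt{dT}$ is necessary for every $d\le\min\{N/S,T\}$. The lower bound of Hazan et al. (2016), which allows unlimited memory, applies only to $d\le\log_2N$. Our noise term is linear in $T$. We show that a linear term is unavoidable for adaptive noise, and we leave this question open for noise fixed in advance.

The main obstacle is that an expert can be examined only along the directions in which losses are currently arriving. Hence the algorithm cannot, in general, recover the past loss of an expert that it did not track. We therefore run an ellipsoid method on virtual experts in a sketched space, and imitate its centre by a mixture of a small pool of real experts. When imitation fails, we obtain a cutting plane. This plane may wrongly cut off an untracked expert. A randomized procedure, which we call the sieve, maintains the pool so that every expert is cut off only rarely, and a damped ellipsoid update tolerates these errors.

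Several ingredients come from earlier work. The update combines the ellipsoid method (Grötschel et al., 2012) with the Online Newton Step (Hazan et al., 2007), a variant of which Koren and Livni (2017) applied to low rank experts. Testing sampled constraints for violation goes back to Clarkson (1995). From Peng and Zhang (2023) we take the idea of analysing a pool by asking what would have happened had an expert been sampled. The restart schedule is that of Daniely et al. (2015).

Table 1: Regret with large and small memory. The kernel is unknown and there is no noise.

| | memory of at least $N$ numbers | $S$ bits |
|---|---|---|
| unstructured loss | $\Theta(\sqrt{T\ln N})$ (Hedge) | $\widetilde\Theta(\sqrt{NT/S})$ for oblivious losses (Srinivas et al., 2022; Peng and Rubinstein, 2023) |
| rank $d$ loss | $O(\sqrt{dT\ln T})$ (Koren and Livni, 2017) | $\widetilde O(\sqrt{dT}+d^3N/S)$ for $\widetilde\Omega(d^4)\le S\le N$, and $\Omega(\sqrt{dT}+N/S)$ for $2\le d\le N/S\le T$ (this paper) |

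Section 2 defines the model and two tools. Section 3 gives the algorithm and its upper bound. Section 4 proves the lower bounds.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and denote the probability simplex by $\Delta(N)$. For a positive definite matrix $A$, let $\|x\|_A=\sqrt{x^\top Ax}$. A norm without a subscript is Euclidean. Throughout, $N,T\ge2$ and
$$\Lambda=\lceil\log_2(2NT)\rceil,\qquad\delta=2^{-4\Lambda}.$$
The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\Lambda$.

### 2.1. Problem setting

The algorithm knows $N$, $T$, a rank bound $1\le d\le N$ and a noise bound $\epsilon\in[0,1]$. The kernel $U$ is fixed before the game. The environment chooses $v_t$ after seeing $w_1,\dots,w_t$, subject to $Uv_t\in[-1,1]^N$. It does not see the memory or the coins of the algorithm. We allow either of two kinds of noise.

- *Oblivious noise:* the vectors $\epsilon_t$ are fixed before the game, and $\|\epsilon_t\|_2\le\epsilon$.
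- *Adaptive noise:* $\epsilon_t$ is chosen together with $v_t$, and $\|\epsilon_t\|_1\le\epsilon$.

An *$S$-bit algorithm* has a state of $S$ bits, and $w_t$ is a function of the state and of $t$. The entries of $\tilde l_t$ arrive one at a time, and the state is updated after each of them. Updates may use fresh coins, which are forgotten unless written into the state. The scratch space for computing one update or prediction is not charged; for our algorithm it is polynomial in $S$.

If a single expert must be named, one can draw it from $w_t$. By Azuma's inequality, this adds $O(\sqrt{T\Lambda})$ to the regret with high probability.

### 2.2. Sketching the loss vectors

The algorithm rounds each entry of $\tilde l_t$ towards zero to a multiple of $2^{-\Lambda}$. Call the result $f_t\in[-2,2]^N$. Since $\|f_t-\tilde l_t\|_1\le1/(2T)$, rounding changes the regret by at most 1. We work with $f_t$ until the end of Section 3.

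Let $k=\Theta(d+\Lambda)$ be a power of four that is large enough for Lemma 11 in the appendix. Let $G$ be a $k\times N$ matrix whose entries are $k$-wise independent and uniform on $\{\pm k^{-1/2}\}$. It is stored as a seed of $O(k\Lambda)$ bits. The *sketch* $z_t=Gf_t$ can be computed in one pass over $f_t$.

Let $\xi$ be the least integer power of two with $\xi\ge5\epsilon+2/T$. We assume $\xi\le1$, because otherwise the trivial regret bound $4T$ is $O(\epsilon T+1)$.

**Lemma 1** *With probability at least $1-(T+1)\delta$ over $G$, there are vectors $u_1,\dots,u_N\in\mathbb R^k$, depending only on $U$ and $G$, such that for every play of the environment and all $i,t$,*
$$\|u_i\|\le2,\qquad\|z_t\|\le4\sqrt N,\qquad|f_t(i)-u_i\cdot z_t|\le\xi.\tag{1}$$

**Proof** Apply Lemma 11 to $\mathrm{span}(U)$. For every $x$ in this space, $|x(i)|\le\|x\|\le2\|Gx\|$. Hence $x(i)=u_i\cdot Gx$ on this space, for some $u_i$ of norm at most 2.

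For oblivious noise, apply Lemma 11 also to the line spanned by each $\epsilon_t$, which gives $\|G\epsilon_t\|\le2\epsilon$. The columns of $G$ are unit vectors, so $\|Gx\|\le\|x\|_1$ for all $x$. This handles adaptive noise and the rounding errors. Consequently $|f_t(i)-u_i\cdot z_t|\le5\epsilon+3/(2T)\le\xi$, and $\|z_t\|\le2\sqrt N+2\epsilon+1/(2T)\le4\sqrt N$. ■

The vectors $u_i$ appear only in the analysis. We regard any $x\in\mathbb R^k$ as a *virtual expert* with loss $x\cdot z_t$.

### 2.3. Newton update of an ellipsoid

A centre $c\in\mathbb R^k$ and a matrix $A\succ0$ describe the ellipsoid $\{x:\|x-c\|_A\le1\}$. For $g\in\mathbb R^k$ and $\gamma,\eta>0$, the operation $\mathrm{Update}(g,\gamma,\eta)$ replaces them by
$$A'=A+\gamma gg^\top,\qquad c'=c-\eta(A')^{-1}g.$$

**Lemma 2** *Let $x\in\mathbb R^k$ and $a=(x-c)\cdot g$. Then*
$$\|x-c'\|_{A'}^2\le\|x-c\|_A^2+\gamma a^2+2\eta a+\frac{\eta^2}{\gamma}\ln\frac{\det A'}{\det A}.$$

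**Proof** Expanding the square gives $\|x-c\|_A^2+\gamma a^2+2\eta a+\eta^2g^\top(A')^{-1}g$. Moreover, $\gamma g^\top(A')^{-1}g=1-\det A/\det A'\le\ln(\det A'/\det A)$. ■

After each update we round the entries of $c'$ and $A'$ to multiples of $\zeta=2^{-C_0\Lambda}$, keeping $A'$ symmetric, and add $k\zeta I$ to $A'$. Here $C_0$ is a large absolute constant. This rounding never decreases $A'$ in the semidefinite order.

## 3. Algorithm with no stored kernel

The base algorithm keeps an ellipsoid of virtual experts and a small pool of real experts. It divides the rounds into *windows*, during which the pool is fixed. Its idea is as follows.

1. If a mixture of the pool agrees with the centre $c$ on the losses of the current window, play that mixture and move $c$ against the new loss.
2. Otherwise, a hyperplane separates $c$ from the pool. Make a damped cut along it and open a new window.
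3. At every cut, let the sieve test some sampled experts against the hyperplane and revise the pool.

Put $\Phi=8k\Lambda$. The only free parameter is a power of two $\tau$ with $4\Phi\le\tau\le N$. The other parameters are
$$\kappa=\frac1{300\Lambda},\qquad\alpha=\frac\kappa\Phi,\qquad n=\frac\tau\alpha,\qquad\beta=\frac{4\kappa}\tau,\qquad q=\frac{8\Lambda}\tau,\qquad J=1+\log_2\tau\le\Lambda,$$
$$R=\Big\lceil\sqrt{\Phi T}+12\Phi n+66\,\xi T\sqrt\Phi\Big\rceil.$$

We first describe the sieve as a player in an abstract game. A family $\mathcal F$ of subsets of $[N]$, containing the empty set, is fixed in advance. In step $s=1,\dots,n$, the sieve announces a pool $P_s\subseteq[N]$. An opponent, who sees only $P_1,\dots,P_s$ and its own randomness, chooses a set $H_s$ such that
$$H_s\subseteq F\quad\text{and}\quad F\cap P_s=\emptyset\qquad\text{for some }F\in\mathcal F.\tag{2}$$
We say that the experts in $H_s$ are *hit*. The sieve learns only which of the experts that it tracks were hit. An opponent that stops early is treated as choosing empty sets afterwards.

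The sieve holds *tokens*, each carrying an expert, an age and a count. A token of age 0 is in stage 0. A token of age in $[2^{j-1},2^j)$ is in stage $j$, for $1\le j<J$. A token of age $\tau$ is *mature* and is kept forever. The *tracked* experts are expert 1 and the experts of all tokens.

> **Algorithm 1** One step of the sieve
>
> 1. For each expert independently, with probability $q$, create a token with age 0 and count 0.
> 2. Each token that has just entered a stage tosses a fresh coin. With probability $1/(2J)$ it is *visible* throughout that stage, and otherwise it is invisible.
> 3. Announce the pool, consisting of expert 1 and the experts of all visible or mature tokens.
> 4. After $H_s$ is chosen, increase the age of each immature token by one, and increase its count by one if its expert was hit. If the new age $a$ is a power of two and the count is below $\alpha a$, delete the token.

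Visible tokens prevent the opponent from hitting many tokens at once. Invisible tokens let an expert mature without the opponent noticing.

**Proposition 3** *Suppose $|\mathcal F|\le(N+1)^{k+1}$. Against any opponent, with probability at least $1-(N+2)\delta$:*

*(a) every expert is hit at most $3\tau$ times;*

*(b) the sieve never holds more than $O(\Lambda N/\tau+k^3\Lambda^7)$ tokens.*

**Proof** (a) For every expert and step, draw in advance the creation coin and the $J$ visibility coins of the potential token. Fix an expert $i$. Call a step *silent* if a token of $i$ is created in it and all its coins say invisible. Call the step *loud* if a token of $i$ is created and some coin says visible. A step is silent with probability $q(1-1/(2J))^J\ge q/2$.

Condition on the opponent's randomness, the coins of all other experts, the set of loud steps, and the coins of those steps. Each remaining step is then silent with probability at least $q/2$, independently of the others.

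Let the *reference run* be the run in which no silent token of $i$ is created. It is determined by the conditioning. A silent token affects no pool before it matures, and tokens interact only through the pools. Hence the actual run has the same pools and hit sets as the reference run until a token of $i$ matures. After that, $i$ is always in the pool and is never hit.

Call a step $s\le n-\tau+1$ *good* if, in the reference run, $i$ is hit at least $\alpha a$ times in steps $s,\dots,s+a-1$ for every $a\in\{1,2,4,\dots,\tau\}$. Let $s^*$ be the first good step in which a token of $i$ is actually created. If there is none, put $s^*=n-\tau+1$. Except with probability $(1-q/2)^\tau\le\delta$, at most $\tau$ good steps precede $s^*$.

In the actual run, $i$ is not hit after step $s^*+\tau-1$. Indeed, by then the game has ended, or the token created at $s^*$ has matured, or another token of $i$ has matured earlier. So it suffices to count the hits of the reference run up to that step.

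Scan the steps from 1 until reaching or passing $s^*$. At a good step, advance by one. At any other step, advance past an interval of some length $a$ containing fewer than $\alpha a$ hits. The good steps contribute at most $\tau$ hits. The intervals are disjoint subsets of $[n]$ and contribute at most $\alpha n=\tau$. The steps $s^*,\dots,s^*+\tau-1$ contribute at most $\tau$ more. A union bound over $i$ shows that (a) fails with probability at most $N\delta$.

(b) Let $b=\lceil2J\ln(nJ|\mathcal F|/\delta)\rceil=O(k\Lambda^2)$. Fix a step $s$, a stage $j$ and a set $F\in\mathcal F$. No token is deleted in the middle of a stage. So the tokens in stage $j$ at step $s$ are exactly those that entered it during the last $\max\{1,2^{j-1}\}$ steps.

List those whose expert lies in $F$, in order of entry. Each tosses a coin that is independent of the past. The probability that the list has at least $b$ members and that its first $b$ members are invisible is at most $(1-1/(2J))^b\le\delta/(nJ|\mathcal F|)$. By a union bound and (2), with probability at least $1-\delta$ every step hits fewer than $b$ tokens in each stage, and thus at most $Jb$ tokens in total.

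A token in stage $j\ge1$ was hit at least $\alpha2^{j-1}$ times in the last $2^j$ steps. So each such stage holds at most $2Jb/\alpha$ tokens. A mature token was hit at least $\alpha\tau$ times, so there are at most $nJb/(\alpha\tau)=Jb/\alpha^2$ of them. By the Chernoff bound, with probability at least $1-\delta$, no step creates more than $2qN+\ln(n/\delta)$ tokens. Since $1/\alpha=O(k\Lambda^2)$, these counts give (b). ■

The base algorithm is Algorithm 2. Each of its windows is one step of the sieve.

> **Algorithm 2** Ellipsoid learner with a sieve
>
> To *open a window*, run lines 1–3 of Algorithm 1 to obtain a pool $P$. Set $\nu=0$, $\Sigma=\xi^2I$, and $m_i=0\in\mathbb R^k$ for every tracked expert $i$.
>
> Initialization: set $c=0$ and $A=\kappa I$, and open a window. Then, in each round $t$:
>
> 1. Put $\hat u_i=\Sigma^{-1}m_i$ and $\rho=\xi\sqrt{\nu+4}$. Find a distribution $w$ on $P$ such that $y=\sum_{i\in P}w(i)\hat u_i$ minimizes $\|c-y\|_\Sigma$. Break ties by a fixed rule that ignores experts outside $P$.
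> 2. If $\|c-y\|_\Sigma\le4\rho$, the round is *ordinary*.
>    - Predict $w$ and compute $\varphi_t=w\cdot f_t-c\cdot z_t$.
>    - If $|\varphi_t|\le1$, perform the *loss update* $\mathrm{Update}(z_t,\kappa/T,\kappa/R)$.
>    - Add 1 to $\nu$, add $z_tz_t^\top$ to $\Sigma$, and add $f_t(i)z_t$ to $m_i$ for every tracked $i$.
> 3. Otherwise the round is a *cut*.
>    - Predict expert 1, and put $h=\Sigma(c-y)/\|c-y\|_\Sigma$.
>    - Run line 4 of Algorithm 1 with $H=\{i:(\hat u_i-y)\cdot h>2\rho\}$.
>    - Perform $\mathrm{Update}(h/\|h\|_{A^{-1}},\beta,\beta)$.
> 4. If $n$ cuts have been made, or an entry of $c$ or $A$ exceeds $2^{3\Lambda}$ in absolute value, *halt* and predict expert 1 from now on. Otherwise, if the round was a cut, open a new window.

In the analysis we define $m_i$, $\hat u_i$ and membership in $H$ for all $i\in[N]$ by the same formulas. The algorithm evaluates them only for tracked experts.

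The next three lemmata assume (1) and concern one run of Algorithm 2, whose rounds we number from 1. Let $\mathrm{Reg}_t(i)$ be the regret of this run against expert $i$ after $t$ rounds. Put
$$r=\frac{\xi}{4\sqrt N},\qquad\mathcal B_i=\{x:\|x-u_i\|\le r\}.$$
Let $\mathcal F$ consist of all sets $\{i:u_i\cdot h>\theta\}$ with $h\in\mathbb R^k$ and $\theta\in\mathbb R$. Halfspaces in $\mathbb R^k$ have VC dimension $k+1$, so $|\mathcal F|\le(N+1)^{k+1}$ by Sauer's lemma.

**Lemma 4** *At all times, $\|\hat u_i-u_i\|_\Sigma\le\rho$ for every $i$. At every cut, $H$ satisfies (2). Moreover, if $i\notin H$, then $(x-c)\cdot h\le0$ for all $x\in\mathcal B_i$.*

**Proof** Let $X$ be the matrix whose columns are the $\nu$ sketches of the current window, followed by the columns of $\xi I$. Then $\Sigma=XX^\top$. Also $m_i-\Sigma u_i=X\omega$, where $\omega$ lists the $\nu$ errors $f_s(i)-u_i\cdot z_s$ followed by $-\xi u_i$. The matrix $\Sigma^{-1/2}X$ has operator norm 1, so $\|\hat u_i-u_i\|_\Sigma\le\|\omega\|\le\rho$.

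At a cut we have $\|h\|_{\Sigma^{-1}}=1$, and hence $|(\hat u_i-u_i)\cdot h|\le\rho$. The optimality of $y$ gives $(\hat u_i-y)\cdot h\le0$ for $i\in P$. Therefore the set $\{i:(u_i-y)\cdot h>\rho\}\in\mathcal F$ contains $H$ and is disjoint from $P$.

If $i\notin H$, then $(u_i-y)\cdot h\le3\rho$, whereas $(c-y)\cdot h>4\rho$. So $(u_i-c)\cdot h<-\rho$. Finally, $\|h\|^2$ is at most the largest eigenvalue of $\Sigma$, which is at most $\xi^2+16N\nu$. Thus $r\|h\|\le\rho$, which proves the last claim. ■

Let $V_t(x)$ be the sum of $(c-x)\cdot z_s$ over the loss updates in rounds $s\le t$, where $c$ is the centre just before each update. The next lemma compares this virtual regret with the real one.

**Lemma 5** *If the run has not halted before round $t$, then $|V_t(x)-\mathrm{Reg}_t(i)|\le R$ for all $i$ and all $x\in\mathcal B_i$. At every loss update, $|(c-x)\cdot z_s|\le7$ for such $x$.*

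**Proof** In an ordinary round $s$, put $\lambda_s=\|z_s\|_{\Sigma^{-1}}$, with $\Sigma$ taken before it is increased. Lemma 4 gives $\|c-\sum_jw(j)u_j\|_\Sigma\le5\rho$. Together with (1), this yields
$$|\varphi_s|\le\xi+5\rho\lambda_s.$$

Consider a window with $\ell\ge1$ ordinary rounds. Each of them multiplies $\det\Sigma$ by $1+\lambda_s^2$, so
$$\sum_s\min\{1,\lambda_s^2\}\le2\sum_s\ln(1+\lambda_s^2)\le2k\ln(1+16NT/\xi^2)\le2\Phi.$$
Hence at most $2\Phi$ of these rounds have $\lambda_s>1$. For the others we use $\rho\le2\xi\sqrt\ell$ and the Cauchy–Schwarz inequality. We get
$$\sum_s\min\{1,|\varphi_s|\}\le2\Phi+\xi\ell+10\xi\sqrt\ell\sqrt{2\Phi\ell}\le2\Phi+16\xi\ell\sqrt\Phi.$$

For $x\in\mathcal B_i$ we have $|f_s(i)-x\cdot z_s|\le2\xi$. At a loss update, the increments of $V(x)$ and $\mathrm{Reg}(i)$ therefore differ by at most $|\varphi_s|+2\xi\le3$. The increment of $\mathrm{Reg}(i)$ is at most 4 in absolute value, so the second claim follows.

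In any other round the two increments differ by at most 4, and such a round is a cut or has $|\varphi_s|>1$. There are at most $n$ windows and $n$ cuts. The total difference is thus at most
$$4\big(2\Phi n+16\xi T\sqrt\Phi\big)+2\xi T+4n\le R.\qquad■$$

**Lemma 6** *Suppose that expert $i$ is hit at most $3\tau$ times, and that $\mathrm{Reg}_t(i)\ge-100\Lambda R$ for all $t\le t'$. Then $\mathrm{Reg}_{t'}(i)\le50R$.*

**Proof** Let $D_t(x)=\|x-c\|_A^2$ after round $t$. We show by induction on $t\le t'$ that the run has not halted and that
$$D_t(x)\le1\qquad\text{for all }x\in\mathcal B_i.\tag{3}$$
Initially $D_0(x)\le9\kappa$.

Condition (3) says that the ellipsoid contains a ball of radius $r$ around $u_i$. Since $A\succeq\kappa I$, it implies
$$A\preceq r^{-2}I\preceq2^{2\Lambda}I,\qquad\|c\|\le2+\kappa^{-1/2}\le2^{3\Lambda}.\tag{4}$$

Assume the claim before round $t$. Let $\Psi$ be the sum of $\ln(\det A'/\det A)$ over all updates up to and including round $t$, each taken before rounding. One update contributes at most $\ln(1+16N)$, and rounding never decreases $A$. Applying (4) after round $t-1$, and using $1/\kappa\le2^{4\Lambda}$, we get
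$$\Psi\le k\ln(2^{2\Lambda}/\kappa)+\ln(1+16N)\le\Phi.\tag{5}$$

Fix $x\in\mathcal B_i$ and sum Lemma 2 over these updates. There are four contributions.

- *Loss updates.* By Lemma 5, the terms $\gamma a^2$ sum to at most $49\kappa$. The terms $2\eta a$ sum to $-2\kappa V_t(x)/R$.
- *Cuts.* Here $\|g\|_{A^{-1}}=1$, so $|a|\le1$ by the induction hypothesis. Thus $\beta(a^2+2a)\le3\beta$. If $i$ is not hit, then $a\le0$ by Lemma 4, and this term is nonpositive. The total is at most $3\beta\cdot3\tau=36\kappa$.
- *Determinant terms.* The coefficient $\eta^2/\gamma$ equals $\kappa T/R^2$ or $\beta$, and both are at most $\kappa/\Phi$. By (5), the total is at most $\kappa$.
- *Rounding.* By (4), the unrounded $c'$ and $A'$ have norm $2^{O(\Lambda)}$. Each rounding therefore changes $D(x)$ by at most $2^{O(\Lambda)}\zeta$, which is at most $\kappa/T$ when $C_0$ is large enough. The total is at most $\kappa$.

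Consequently,
$$0\le D_t(x)\le\kappa\big(96-2V_t(x)/R\big).\tag{6}$$
The hypothesis and Lemma 5 give $V_t(x)\ge-(100\Lambda+1)R$. So $D_t(x)\le\kappa(98+200\Lambda)\le1$, which is (3).

Each cut adds $\ln(1+\beta)\ge\beta/2$ to $\Psi$. By (5), there have been at most $2\Phi/\beta=n/2$ cuts. Together with (4), this shows that the run does not halt in round $t$, and the induction is complete.

Finally, (6) gives $V_{t'}(x)\le48R$, and Lemma 5 gives the conclusion. ■

Lemma 6 gives no guarantee against an expert that first falls far behind and later recovers. Restarts remove this restriction.

> **Algorithm 3** Main algorithm
>
> Draw $G$ once. For each level $j=0,\dots,\Lambda-1$, run a copy of Algorithm 2. Replace it by a fresh copy, with a fresh sieve, every $2^j$ rounds. Let $w_t^{(j)}$ be the prediction of level $j$.
>
> Predict $w_t=\sum_jp_t(j)w_t^{(j)}$, where $p_t$ is produced by Lemma 12 from the past losses $w_s^{(j)}\cdot f_s$ of the levels.
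>
> If a sieve is about to exceed the bound of Proposition 3(b), stop and predict expert 1 from then on.

**Theorem 7** *Algorithm 3 uses $O(k\Lambda^3N/\tau+k^4\Lambda^9)$ bits. For either kind of noise, with probability at least $1-1/T$,*
$$\mathrm{Regret}_T=O\Big(\Lambda^{3/2}\sqrt k\,\big(\sqrt T+\epsilon T\big)+k^2\Lambda^4\tau\Big).$$

**Proof** We first count the memory. The entries of $f_t$, $z_t$, $\Sigma$ and $m_i$ are exact binary numbers of $O(\Lambda)$ bits. The entries of $c$, $A$ and $p_t$ are rounded to that length. A token, together with $m_i$ and the current loss of its expert, takes $O(k\Lambda)$ bits. The quantities $\hat u_i,w,y,h$ are recomputed when needed. There are $\Lambda$ active copies, so the cap on tokens gives the stated bound.

For the regret, consider the algorithm without the cap. Condition on a matrix $G$ for which (1) holds; this fixes $\mathcal F$. Take any one copy. Its predictions, its cuts and its sets $H$ depend on the coins of its sieve only through the announced pools. Hence the environment, the other copies, the weights $p_t$ and the rest of this copy together form an opponent in the game of Proposition 3. By Lemma 4, this opponent obeys (2).

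There are at most $\Lambda T$ copies. So, except with probability
$$(T+1)\delta+\Lambda T(N+2)\delta\le1/T,$$
condition (1) holds and both conclusions of Proposition 3 hold for every copy. On this event the cap is never exceeded.

Fix an expert $i$, and let $Q(t)$ be the regret of Algorithm 3 against $i$ after $t$ rounds. Put $R_0=50R$. By Lemma 12, on any interval of rounds Algorithm 3 loses at most $R_0$ more than any level does.

Let $t_0\in\{0,\dots,T\}$ minimize $Q$. While $t_s<T$, let $j_s$ be the largest level such that $2^{j_s}$ divides $t_s$, and put $t_{s+1}=\min\{T,t_s+2^{j_s}\}$. The levels $j_s$ increase strictly, so there are at most $\Lambda$ intervals $(t_s,t_{s+1}]$. Each is an initial part of the run of one copy.

We claim that $Q(t_s)-Q(t_0)\le2sR_0$. Suppose that this holds for $s$, and let $t\in(t_s,t_{s+1}]$. Since $Q(t)\ge Q(t_0)$, the regret of that copy against $i$ on $(t_s,t]$ is at least
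$$Q(t)-Q(t_s)-R_0\ge-(2s+1)R_0\ge-100\Lambda R.$$
By Lemma 6, its regret on $(t_s,t_{s+1}]$ is at most $R_0$. Hence $Q(t_{s+1})-Q(t_s)\le2R_0$, which proves the claim.

As $Q(t_0)\le Q(0)=0$, we conclude that $Q(T)\le100\Lambda R$ for every $i$. It remains to substitute $\Phi=8k\Lambda$, $n=300\Lambda\Phi\tau$ and $\xi T\le10\epsilon T+4$. ■

### 3.1. Parameter optimization

Given a budget $S\le N$, let $\tau$ be the least power of two with $\tau\ge C_1k\Lambda^3N/S$. For a large constant $C_1$, we have $\tau\ge4\Phi$, and the first memory term in Theorem 7 is at most $S/2$. If $S$ exceeds a large enough multiple of $k^4\Lambda^9$, then $\tau\le N$, and the second term is also at most $S/2$.

A round consists of computing a sketch, tossing coins, solving convex quadratic programs with rational data, and performing matrix operations to $O(\Lambda)$ bits of precision. All of these take polynomial time.

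**Corollary 8** *There is an absolute constant $C$ with the following property. If $C(d+\Lambda)^4\Lambda^9\le S\le N$, then there is a polynomial-time $S$-bit algorithm such that, for adaptive seeds and either kind of noise in Section 2.1, with probability at least $1-1/T$,*
$$\mathrm{Regret}_T=O\left(\Lambda^{3/2}\sqrt{d+\Lambda}\,\big(\sqrt T+\epsilon T\big)+(d+\Lambda)^3\Lambda^7\,\frac NS\right).$$

The regret never exceeds $4T$, so the same bound holds in expectation.

## 4. Lower bounds

The bounds of this section use only the fact that $S$ bits are carried from one round to the next. Part (a) combines the usual blocks of random signs with a planted coordinate, in the spirit of Srinivas et al. (2022). Part (c) adapts a counting argument of Peng and Zhang (2023).

**Theorem 9** *Let $\Lambda\le S\le N$. The worst-case expected regret of every $S$-bit algorithm is:*

*(a) $\Omega\big(\sqrt{T\min\{d,N/S,T\}}\big)$ on noiseless sequences of rank at most $d$ that are fixed in advance;*

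*(b) $\Omega(\min\{T,N/S\})$ on noiseless sequences of rank at most 2 that are fixed in advance;*

*(c) at least $\epsilon T/(8S)$ under adaptive noise with all seeds zero, provided that $4S\le N$.*

**Proof** (a) Let $\sigma=(\sigma_t)$ be independent uniform signs. A sum of $B$ such signs has expected absolute value at least $\sqrt{B/3}$. Put $K=\lfloor\min\{d,T,c_0N/S\}\rfloor$ for a small constant $c_0$. If $K=0$, the losses $\sigma_t(1,-1,0,\dots,0)$ force expected regret at least $\sqrt{T/3}$, which suffices.

Otherwise, take $K$ blocks of $B=\lfloor T/K\rfloor$ rounds, and give zero loss in any remaining rounds. Let $s_j\in\{\pm1\}$ be the sign of the sum of the $\sigma_t$ in block $j$, with $s_j=1$ if the sum is zero. In block $j$ the loss vector is $-\sigma_ts_jx_j$, where $x_j\in\{\pm1\}^N$. The rank is at most $K$.

Under the law $\mathbb P_0$, the $x_j$ are uniform and independent of each other and of $\sigma$. The law $\mathbb P_i$ is $\mathbb P_0$ conditioned on $x_j(i)=1$ for all $j$. Under $\mathbb P_i$, the expected total loss of expert $i$ is at most
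$$-K\sqrt{B/3}\le-\sqrt{KT/6}.\tag{7}$$

Let $X$ be the total loss of the algorithm. Under $\mathbb P_0$, the vectors $s_jx_j$ are independent of $\sigma$, so $X$ is a sum of martingale differences in $[-1,1]$. Thus $\mathbb E_0X=0$ and $\mathbb E_0X^2\le T$. Since $\mathbb P_i\le2^K\mathbb P_0$, Azuma's inequality gives $\mathbb P_i(|X|\ge a)\le2^{K+1}e^{-a^2/(2T)}$. Hence $\mathbb E_iX^2\le5KT$.

Let $M_0$ be the initial state. Let $M_j$ consist of the state after block $j$ and the algorithm's loss in that block, rounded to the nearest multiple of $1/16$. Each $M_j$ has at most $4S$ bits. Define
$$\mu_j(i)=\mathbb E_0[x_j(i)\mid\sigma,M_0,\dots,M_j].$$
Under $\mathbb P_0$, the vector $x_j$ is uniform given $\sigma$ and $M_{<j}$. So the $\mu_j(i)$ are martingale differences in $j$. By Pinsker's inequality and the independence of the coordinates of $x_j$,
$$\tfrac12\sum_i\mathbb E_0\,\mu_j(i)^2\le\sum_iI\big(x_j(i);M_j\mid\sigma,M_{<j}\big)\le I\big(x_j;M_j\mid\sigma,M_{<j}\big)\le4S\ln2.$$
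We can therefore fix an $i$ with $\mathbb E_0\sum_j\mu_j(i)^2\le6SK/N\le\theta$, where $\theta=6c_0$.

By Bayes' rule, the likelihood ratio of $(\sigma,M_0,\dots,M_K)$ under $\mathbb P_i$ against $\mathbb P_0$ is $\prod_j(1+\mu_j(i))$. Put $\lambda=\theta^{1/3}\le1/2$. By the inequalities of Markov and Chebyshev, with $\mathbb P_0$-probability at least $1-2\lambda$,
$$\sum_j\mu_j(i)^2\le\lambda^2\qquad\text{and}\qquad\Big|\sum_j\mu_j(i)\Big|\le\lambda.$$
Since $\ln(1+\mu)\ge\mu-\mu^2$ for $|\mu|\le1/2$, the ratio is then at least $1-2\lambda$. So the two laws of $(\sigma,M_0,\dots,M_K)$ are at total variation distance at most $4\lambda$.

The sum $\bar X$ of the rounded block losses is a function of the $M_j$, and $|\bar X-X|\le K/32$. A maximal coupling and the Cauchy–Schwarz inequality give
$$|\mathbb E_i\bar X-\mathbb E_0\bar X|\le\sqrt{4\lambda}\,\Big(\sqrt{\mathbb E_i\bar X^2}+\sqrt{\mathbb E_0\bar X^2}\Big)\le8\sqrt{\lambda KT}.$$
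For small $c_0$, it follows that $\mathbb E_iX\ge-K/16-8\sqrt{\lambda KT}\ge-\sqrt{KT}/4$. By (7), the expected regret under $\mathbb P_i$ is $\Omega(\sqrt{KT})$. Some fixed sequence in its support gives at least this much.

(b) In the set disjointness problem, two players hold $x,y\in\{0,1\}^N$ and must decide whether the supports intersect. Every bounded-error protocol with public coins exchanges $\Omega(N)$ bits (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

Put $T_0=\lfloor\min\{T,c_1N/S\}\rfloor$ for a small constant $c_1$. If $T_0=0$, the claim follows from (a) with rank one. Otherwise, suppose that the expected regret is at most $T_0/4$ on every sequence of rank at most 2.

In each of the first $T_0$ rounds, let a fair public coin select the loss $l_t=-x$ or $l_t=-y$. Later losses are zero. The players simulate the algorithm by passing its state to the owner of the selected vector. For a public uniform $t\in[T_0]$, the owner of round $t$ accepts with probability $-w_t\cdot l_t$.

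If the supports are disjoint, then $w_t\cdot(x+y)\le1$. As $w_t$ is independent of the coin of round $t$, the acceptance probability is at most $1/2$. If the supports intersect, some expert has total loss $-T_0$, so the acceptance probability is at least $3/4$. A constant number of repetitions solves disjointness with $O(T_0S)=O(c_1N)$ bits. This is a contradiction when $c_1$ is small.

(c) Let $p\in\Delta(N)$ be uniform on a random subset of $[4S]$ of size $2S$. There are at least $4^S$ possible vectors $p$, and any two of them are at $\ell_\infty$-distance $1/(2S)$.

In round $t$ the algorithm has at most $2^S$ possible predictions. Each is at distance less than $1/(4S)$ from at most one $p$. So with probability at least $1/2$, every possible prediction is at distance at least $1/(4S)$ from $p$, and $\mathbb E\|w_t-p\|_\infty\ge1/(8S)$.

The environment puts noise $\pm\epsilon$ on one coordinate so that $(w_t-p)\cdot\epsilon_t=\epsilon\|w_t-p\|_\infty$. The best expert does at least as well as $p$. Summing over $t$ proves the claim. ■

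Combining Corollary 8 with Theorem 9(a) and (b) gives the following.

**Corollary 10** *Let $\epsilon=0$ and $d\ge2$, and let $S$ be as in Corollary 8. For seeds that are either fixed in advance or adaptive, the minimax expected regret of $S$-bit algorithms is:*

*(a) $\widetilde\Theta(\sqrt{dT})$, if $d\le N/S$ and $T\ge d^5(N/S)^2$;*

*(b) $\widetilde\Theta\big(\min\{T,\sqrt T+N/S\}\big)$, if $d$ is bounded by a fixed power of $\Lambda$.*

## 5. Concluding remarks

We have shown that a learner can exploit a hidden kernel with far less memory than the kernel occupies. For noiseless losses of polylogarithmic rank at least two, and with at least polylogarithmic memory, the cost of having only $S$ bits is an additive $\widetilde\Theta(N/S)$ once $T\ge N/S$. For unstructured losses, the cost is a factor $\sqrt{N/S}$.

Three questions remain. First, we do not know the best powers of $d$ in the memory requirement and in the additive term. Second, Theorem 9(c) shows that the term $\epsilon T$ is optimal up to logarithmic factors for adaptive noise when $d$ and $S$ are polylogarithmic, but it does not cover oblivious noise. There, a term growing like $\sqrt T$ may be possible. Third, the sketch needs the kernel to be fixed before the game, so we have not treated an environment that is constrained only by the rank of the final loss matrix.

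## References

S. Barman, A. Gopalan, and A. Saha. Online learning for structured loss spaces. In *AAAI*, 2018.

V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 2012.

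E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. In *COLT*, 2016.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. In *NeurIPS*, 2017.

Y. Liu, X. Jiang, K. Hatano, and E. Takimoto. Expert advice problem with noisy low rank loss. In *ACML*, 2021.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

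V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix A. Necessary lemmata

Both lemmata are standard. We include short proofs of the forms that we use.

**Lemma 11** (cf. Clarkson and Woodruff, 2009) *There is an absolute constant $C_2$ with the following property. Let $k\ge C_2(d+\ln(1/\delta))$, and let $G\in\mathbb R^{k\times N}$ have $k$-wise independent entries, uniform on $\{\pm k^{-1/2}\}$. For any fixed subspace of dimension at most $d$, with probability at least $1-\delta$, all its vectors $x$ satisfy $\|x\|/2\le\|Gx\|\le2\|x\|$.*

**Proof** Fix a unit vector $x$ and an even integer $p\le k/2$. The variable $\|Gx\|^2-1$ has degree two in the entries of $G$, so its $p$-th moment is the same as under full independence. In that case it is an average of $k$ independent centred subexponential variables. Bernstein's inequality bounds the moment by $(C'\sqrt{p/k})^p$ for an absolute constant $C'$.

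Let $p$ be the least even integer with $p\ge3d+\ln(1/\delta)$. For large $C_2$, Markov's inequality gives
$$\Pr\big(\big|\|Gx\|^2-1\big|>1/4\big)\le e^{-p}\le9^{-d}\delta.$$
Take a union bound over a $1/4$-net of the unit sphere of the subspace with at most $9^d$ points. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on the net. Hence $|\|Gx\|^2-1|\le1/2$ on the whole sphere. ■

**Lemma 12** (cf. Zinkevich, 2003) *Let $y_1,\dots,y_T\in[-2,2]^\Lambda$, $\eta=(\Lambda T)^{-1/2}$ and $p_1\in\Delta(\Lambda)$. Let $p_{t+1}\in\Delta(\Lambda)$ be within distance $1/T$ of the Euclidean projection of $p_t-\eta y_t$ onto $\Delta(\Lambda)$. Such a point can be stored with $O(\Lambda)$ bits per entry. Then, for every interval $\mathcal I\subseteq[T]$ and every coordinate $j$,*
$$\sum_{t\in\mathcal I}\big(p_t\cdot y_t-y_t(j)\big)\le5\sqrt{\Lambda T}.$$

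**Proof** Let $e_j$ be the $j$-th unit vector. Projection does not increase the distance to $e_j$, and the simplex has diameter $\sqrt2$. Therefore
$$\|p_{t+1}-e_j\|^2\le\|p_t-e_j\|^2-2\eta\,(p_t-e_j)\cdot y_t+4\eta^2\Lambda+3/T.$$
Summing over $\mathcal I$ bounds the regret on $\mathcal I$ by $(2+4+3)/(2\eta)\le5\sqrt{\Lambda T}$. ■
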